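# Real Poles of the Coherent Dynamics and Stabilization by Interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tightly connected network of heterogeneous linear nodes follows its coherent dynamics, the harmonic mean of the nodal transfer functions. Strong coupling can therefore stabilize unstable nodes whose harmonic mean is stable. We ask what other interconnections can achieve when it is not. The nodes are SISO, minimum phase and of relative degree one, with positive high-frequency gain. They are coupled statically over an undirected graph with nonnegative weights, or through integrators if they are damped at high frequency. The graph is free, and all nodes may be copied an equal number of times. Suppose the nodal loop gains are never all real at a non-real point of the closed right half-plane, as is the case for almost every collection of three or more nodes. We prove that a stable network exists if and only if the coherent dynamics has no nonnegative real pole. For statically coupled second-order nodes we give an exact criterion without the genericity assumption. We also show that, for nearly identical nodes with a simple unstable pole, the size of a stable network must be exponential, and its gain doubly exponential, in the inverse mismatch.

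## I. Introduction

Diffusive coupling can make a stable system out of unstable parts. Control theory explains this by averaging. Under strong coupling, a heterogeneous network follows a single averaged system, known as its blended or emergent dynamics [3], [4]. For linear nodes, Min, Pates and Mallada [1], [2] identified this system as the harmonic mean $\bar g(s)$ of the nodal transfer functions and called it the *coherent dynamics*. They also proved that poles of $\bar g$ are asymptotically poles of the network as the connectivity grows. A tightly connected network thus inherits the instabilities of $\bar g$.

Averaging is not the only mechanism. Oscillators with an unstable average can quench one another at intermediate coupling, provided their frequency mismatch is large enough compared with their growth rate [5], [6]. Unidirectional rings need less mismatch [7], and general conditions under which heterogeneity can improve stability are studied in [8]. In the negative direction, no diffusive controller can stabilize SISO nodes that share an unstable pole [9].

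These results leave a basic question open. *Which instabilities of the coherent dynamics belong to the nodes themselves, and which can be removed by connecting them differently?* We answer it for generic minimum-phase nodes of relative degree one and positive high-frequency gain. Edge weights are constant, symmetric and nonnegative, and no controller is added. The nodes may be replicated in equal numbers, which leaves $\bar g$ unchanged. Within this class, the contributions are as follows.

- We prove that generically a stable network exists exactly when $\bar g$ has no pole in $[0,\infty)$. The number and the growth rates of its non-real unstable poles are irrelevant.
- For statically coupled second-order nodes, we characterize stabilizability with no genericity assumption. In particular, an arbitrarily small detuning can suffice to stabilize oscillators of a given growth rate.
- We show that weak heterogeneity is expensive. Near a simple unstable pole, a mismatch $\delta$ forces at least $e^{c/\delta}$ nodes and an $\mathcal H_\infty$ norm of at least $\exp(e^{c/\delta})$.

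The necessity of the real-pole condition is elementary, and is related to the odd-number limitation for amplitude death [10]. The main work is sufficiency, for which we know no precedent at this generality. The criterion resembles the parity interlacing theorem of Youla, Bongiorno and Lu [11], and we borrow their use of interpolation by exponentials. They may use any stable controller, whereas here every compensator must be assembled from the given nodes. Our continuation argument is modeled on Runge's pole pushing. Gasymov's complex potentials [12] and Kahan's nearly Hermitian matrices [13] suggested that small non-Hermitian perturbations could move a spectrum far enough.

Section II sets up the problem. Section III states the criterion and reduces it to a pole-removal theorem, proved in Section IV. Section V gives the lower bounds, and Section VI treats second-order nodes. Two local lemmas are proved in the Appendix.

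*Notation:* We write $j=\sqrt{-1}$ and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. The open and closed discs of center $w$ and radius $r$ are $D(w,r)$ and $\bar D(w,r)$. The all-ones vector is $\mathbf 1$, coordinate vectors are $e_i$, and vector inequalities are entrywise. A *Laplacian* is a real symmetric matrix with nonpositive off-diagonal entries and zero row sums.

## II. Problem Setup

Let $g_1,\dots,g_n$ be nodal transfer functions and $f$ the coupling dynamics. An *$N$-fold network* consists of $N$ copies of each node, joined by the Laplacian $L$ of a connected graph on $nN$ vertices. With $G=I_N\otimes\operatorname{diag}\{g_i\}$, its transfer matrix and coherent dynamics are

$$
T(s)=\big(G^{-1}(s)+f(s)L\big)^{-1},\qquad \bar g(s)=\Big(\frac1n\sum_{i=1}^n g_i^{-1}(s)\Big)^{-1}.
$$

The network is *stable* if $T$ has no pole in $\mathbb C_+$. For $f=1$ this is internal stability of the interconnection of minimal realizations. The following assumption is in force throughout.

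**Assumption 1.** Each $g_i$ is real rational, has no zero in $\mathbb C_+$, and satisfies $g_i^{-1}(s)=m_is+d_i+O(1/s)$ at infinity, with $m_i>0$. Moreover, either

- (a) $f(s)=1$, or
- (b) $f(s)=1/s$ and every $d_i>0$.

Case (a) is output diffusive coupling, and case (b) is the coupling of linearized power networks. The nodes may be unstable and of any order.

**Definition 1.** The nodes are *stabilizable by interconnection* if, for some $N$, some $N$-fold network is stable.

### A. Motivating Example: Detuned Oscillators

Take $f=1$ and

$$
g_i(s)=\frac{s+1}{s^2-2\mu s+\omega_i^2},\qquad \omega_i>\mu>0,\quad i=1,2. \tag{1}
$$

Both nodes have poles of real part $\mu$, and so does every weighted harmonic mean of them. Hence, on any fixed graph, both very weak and very strong coupling leave the network unstable. If $\omega_1=\omega_2$, every network is unstable. We will see that whenever $\omega_1\ne\omega_2$, some network is stable.

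### B. The Goal of This Work

We want to decide stabilizability from $\bar g$. Put

$$
z_i(s)=\frac1{f(s)g_i(s)},\qquad z=(z_1,\dots,z_n)^T,
$$

and define the set of *aligned points*

$$
\Gamma=\{s\in\mathbb C_+\setminus\mathbb R:\ z(s)\in\mathbb R^n\}.
$$

At an aligned point, $(fT)^{-1}$ is real symmetric, just as it is on the real axis. We consider two conditions.

- **(C1)** $\bar g$ has no pole in $[0,\infty)$.
- **(C2)** $\mathbf 1^Tz(s)>0$ for every $s\in\Gamma$.

By Assumption 1, (C1) is equivalent to $\bar g^{-1}>0$ on $[0,\infty)$. A pole in $\mathbb C_+$ shared by all nodes violates one of the two conditions, in agreement with [9].

### C. Preliminaries

*1) Standard facts.* Besides basic complex analysis and Perron–Frobenius theory, we use the following.

- Real rational functions, not all constant, generate a field of the form $\mathbb R(\phi)$ with $\phi$ real rational (Lüroth).
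- If $0$ is a regular value of a smooth map $F(s,p)$, it is a regular value of $F(\cdot,p)$ for almost every $p$ (Sard).
- Among complex symmetric matrices, those with kernel of dimension at least two form a variety of codimension three.
- A convex subset of $\mathbb R^n$ contains the interior of its closure.

*2) High frequencies.*

**Lemma 1.** There is $R_0>0$, independent of $N$ and $L$, such that $G^{-1}(s)+f(s)L$ is nonsingular for $s\in\mathbb C_+$ with $|s|\ge R_0$, and positive definite for real $s\ge R_0$.

*Proof.* We have $\operatorname{Re}(1/s)\ge0$ on $\mathbb C_+\setminus\{0\}$. In case (a), $\operatorname{Re}(g_i^{-1}(s)/s)>0$ for large $|s|$, so $(G^{-1}+L)/s$ has positive definite Hermitian part. In case (b), the same holds for $G^{-1}+L/s$. ∎

## III. Stabilization by Interconnection

**Theorem 1.** Let Assumption 1 hold.

1. If the nodes are stabilizable by interconnection, then (C1) holds.
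2. If (C1) and (C2) hold, then the nodes are stabilizable by interconnection.
3. Let $n\ge3$. With the remaining terms of the $g_i^{-1}$ fixed, $\Gamma$ is empty for almost every $(m_1,m_2,m_3)$ in case (a), and for almost every $(d_1,d_2,d_3)$ in case (b).

In particular, **when $\Gamma=\emptyset$, the nodes are stabilizable by interconnection if and only if $\bar g$ has no pole in $[0,\infty)$.**

Translating $s$ gives the corresponding statement for decay rates.

**Corollary 1.** Let $f=1$ and $\sigma\in\mathbb R$. Suppose the half-plane $\operatorname{Re}s\ge\sigma$ contains no zero of any $g_i$ and no non-real point at which $z$ is real. Then some $N$-fold network has all its poles in $\operatorname{Re}s<\sigma$ if and only if $\bar g$ has no pole in $[\sigma,\infty)$.

Sufficiency rests on the next theorem. In it, each vertex carries a positive combination of the $z_i$, which stands for a coherent cluster of nodes.

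**Theorem 2 (Pole removal).** Let $z_1,\dots,z_n$ be any real rational functions with $z_1(\infty)=\infty$. Let $K\subset\mathbb C$ be compact, symmetric about the real axis, and free of poles of $z$. Suppose that

$$
\mathbf 1^Tz(s)>0\quad\text{whenever } s\in K\text{ and } z(s)\in\mathbb R^n. \tag{2}
$$

Then there are a Laplacian $L$ and vectors $c_v\in(0,\infty)^n$ such that $L+\operatorname{diag}\{c_v^Tz(s)\}$ is nonsingular for all $s\in K$.

*Proof of Theorem 1.* **Part 1.** For a stable network and real $s>0$, the matrix $T^{-1}(s)$ is real symmetric and nonsingular. By Lemma 1 and continuity it is positive definite, so $T^{-1}(s)\succeq I/\|T\|_{\mathcal H_\infty}$. Hence

$$
\bar g^{-1}(s)=\frac{\mathbf 1^TT^{-1}(s)\mathbf 1}{nN}\ge\frac1{\|T\|_{\mathcal H_\infty}}.
$$

This extends to $s=0$ by continuity.

**Part 3.** In case (a), a point $s\in\Gamma$ satisfies $m_i=-\operatorname{Im}(z_i(s)-m_is)/\operatorname{Im}s$, and the right-hand side does not depend on $m_i$. So $(m_1,m_2,m_3)$ lies in a smooth image of a planar set, which is a null set. In case (b), argue with $d_i$ in place of $m_i$.

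**Part 2.** Write $\gamma=(g_1^{-1},\dots,g_n^{-1})^T$. By (C1), there are $\delta\in(0,R_0)$ and a convex open neighborhood $\mathcal U\subset(0,\infty)^n$ of $\mathbf 1$ such that

$$
\operatorname{Re}p^T\gamma(s)>0\qquad(p\in\mathcal U,\ |s|\le\delta). \tag{3}
$$

Let $K=\{s\in\mathbb C_+:\delta\le|s|\le R_0\}$. Conditions (C1) and (C2) give (2). Shrink $\mathcal U$ so that (2) holds with any $p\in\mathcal U$ in place of $\mathbf 1$. Let $\mathcal C$ be the open convex cone generated by $\mathcal U$.

*Equal numbers of nodes.* Consider all Laplacians $L$ and vectors $c_v\in\mathcal C$ for which $L+\operatorname{diag}\{c_v^Tz\}$ is nonsingular on $K$. The totals $\sum_vc_v$ form a convex cone $\mathcal T$, by scaling and direct sums.

Given $p\in\mathcal U$, choose linearly independent $p_1,\dots,p_n\in\mathcal U$ close to $p$. The functions $p_k^Tz$ are all real exactly where $z$ is real, so Theorem 2 applies to them. It shows that $\mathcal T$ contains a convex combination of the $p_k$. Thus $\mathcal U\subset\overline{\mathcal T}$, and so $\mathbf 1\in\mathcal T$.

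Take $L$ and $c_v$ with total $\mathbf 1$. By a small perturbation, make the graph connected and the $c_v$ rational, keeping the total. After multiplying $L$ and the $c_v$ by a common denominator $N$, the $c_v$ are integer vectors with total $N\mathbf 1$.

*Coherent clusters.* Replace vertex $v$ by a cluster containing $(c_v)_i$ copies of node $i$. Let the columns of $\Pi$ be the cluster indicators. Place the edges of $L$ between chosen representatives of the clusters. This gives a Laplacian $L_0$ with $\Pi^TL_0\Pi=L$. Let $L_1$ be the Laplacian of the union of complete graphs on the clusters.

We claim that, for large $\kappa$, the inverse of $G^{-1}+f(L_0+\kappa L_1)$ exists and is bounded on $\{s\in\mathbb C_+:0<|s|\le R_0\}$. Together with Lemma 1, this proves stability.

If the claim fails, there are $\kappa_k\to\infty$, $s_k\to s$ and unit vectors $u_k\to u$ with

$$
\big(G^{-1}(s_k)+f(s_k)(L_0+\kappa_kL_1)\big)u_k\to0. \tag{4}
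$$

Since $G^{-1}$ and $1/f$ are bounded on this set, $\kappa_ku_k^*L_1u_k$ is bounded. Hence $u=\Pi\xi$ with $\xi\ne0$.

If $|s|\le\delta$, multiply (4) by $u_k^*$ and use $\operatorname{Re}f\ge0$. This gives $\sum_v|\xi_v|^2\operatorname{Re}c_v^T\gamma(s)\le0$, contradicting (3). Otherwise $s\in K$. Multiplying (4) by $\Pi^T$ then gives $(L+\operatorname{diag}\{c_v^Tz(s)\})\xi=0$, again a contradiction. ∎

## IV. Pole Removal

A node with a large conductance $x$ to ground has no poles in $K$. As $x$ decreases to zero, its poles enter $K$ along a root locus. We use such nodes to build compensators that can clear a small disc, just ahead of the current pole, of all poles of any other network. That disc may then be deleted from $K$. Repeating this deletes the whole root locus, and on the remaining set the problem is immediate.

### A. Grounded and Floating Networks

In this section and the Appendix, a *network* is a matrix function

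$$
A(s)=H+\operatorname{diag}\{c_v^Tz(s)\},\qquad c_v\ge0, \tag{5}
$$

where $H$ is real symmetric with nonpositive off-diagonal entries. It is *grounded* if $H\succ0$, and *floating* if $H$ is positive semidefinite and singular. For compact $E\subset K$, it is *$E$-stable* if it is nonsingular on $E$.

To prove Theorem 2 it suffices to find a $K$-stable floating network. Indeed, perturb the $c_v$ to be positive and pass to a singular irreducible diagonal block of $H$. This block has a positive null vector $\psi$. Multiplying on both sides by $\operatorname{diag}\{\psi_v\}$ makes it a Laplacian and replaces $c_v$ by $\psi_v^2c_v$.

**Definition 2.** A compact set $E$ *reduces* to a compact subset $E'$ if the existence of an $E'$-stable floating network implies the existence of an $E$-stable one.

Reduction is transitive. If $E$ reduces to $E'$, it also reduces to every compact set between the two.

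Adjoin to $E$ an isolated formal point $o$ with $z(o)=0$, so that $A(o)=H$. Write $E_o=E\sqcup\{o\}$. Let $\mathcal S(E)$ be the closure in $C(E_o)$ of the functions $\beta^TA^{-1}\beta$, where $A$ is grounded and $E$-stable and $\beta\ge0$. Direct sums show that $\mathcal S(E)$ is a convex cone. Its elements are real at $o$, and they restrict to elements of $\mathcal S(E')$ for $E'\subset E$.

**Lemma 2.** Let $A$ have the form (5), and let $M=A-\sum_l\Psi_lb_lb_l^T$, a finite sum with $\Psi_l\in\mathcal S(E)$ and $b_l\ge0$. If $M(o)\succ0$ and $M$ is nonsingular on $E$, then $(M^{-1})_{11}\in\mathcal S(E)$.

*Proof.* The hypotheses on $M$ are open, so we may assume $\Psi_l=\beta_l^TA_l^{-1}\beta_l$. Form the symmetric matrix with diagonal blocks $A,A_1,A_2,\dots$ and with the block $-b_l\beta_l^T$ between $A$ and $A_l$. Its Schur complement onto the first block is $M$. It is therefore a grounded $E$-stable network, and the $(1,1)$ entry of its inverse is $(M^{-1})_{11}$. ∎

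### B. Deleting a Disc

Fix $w\notin E$ and $r>0$. Consider continuous functions $F$ on $E_o\cup(\bar D(w,r)\setminus\{w\})$ that are given on the punctured disc by a Laurent series $\sum_lF_l(s-w)^l$ with finitely many negative powers. Those with finite norm

$$
\|F\|_r=\max\Big\{\sum_l|F_l|r^l,\ \sup_{E_o\setminus\bar D(w,r)}|F|\Big\}
$$

form a normed algebra $\mathcal A_r$.

A *principal part* is a polynomial in $1/(s-w)$ without constant term. By convention, principal parts and the functions $1/(s-q)$ vanish at $o$. Write $F=F_-+F_+$, where $F_-$ is the principal part of $F$. Then

$$
\|F_-\|_r=\sum_{l<0}|F_l|r^l\le\|F\|_r,\qquad\|F_+\|_r\le2\|F\|_r.
$$

We call $F$ *regular* if $F_-=0$. Regular functions form a Banach algebra, and their norms do not increase when $r$ decreases.

**Definition 3.** Given $\alpha\in(0,1)$, property $\mathcal P(k,r)$ holds if, for every principal part $h$ of order at most $k$, there is $F\in\mathcal A_r$ with

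$$
F|_{E_o}\in\mathcal S(E),\qquad F_-=h,\qquad\|F_+\|_r\le\alpha\|h\|_r.
$$

It is enough to check this for monomials with arbitrary complex coefficients. The property persists when $r$ decreases.

The next lemma says that poles of order four generate poles of all orders. The one after it says that poles of all orders are enough to clear a disc.

**Lemma 3.** There is an absolute constant $\alpha\in(0,1)$ for which $\mathcal P(4,r)$ implies $\mathcal P(k,r\sqrt{\alpha/6})$ for every $k$.

We fix this $\alpha$.

**Lemma 4.** If $\mathcal P(k,r)$ holds for every $k$, and $z$ has no pole in $\bar D(w,r)$, then $E$ reduces to $E\setminus D(w,r/4)$.

Both are proved in the Appendix. We now show that simple poles already suffice, if their positions are free and their residues can be rotated slightly.

**Lemma 5.** Let $\zeta\notin E$, and suppose $z$ has no pole in $B=\bar D(\zeta,2\rho)$. Let $\sigma\in\mathbb C\setminus\{0\}$ and $0<\varphi_0<\pi/2$. Let $R_{q,\varphi}(s)$ be jointly continuous for $|q-\zeta|\le\rho$, $|\varphi|\le\varphi_0$ and $s\in E_o\cup B$, and holomorphic in $s$ inside $B$. Suppose that

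$$
\frac{\sigma e^{j\varphi}}{s-q}+R_{q,\varphi}(s)\in\mathcal S(E)\qquad\text{whenever }q\notin E. \tag{6}
$$

Then $E$ reduces to $E\setminus D(\zeta,\rho)$.

*Proof.* Choose $\varrho_0\in(0,\rho)$ with $E\cap D(\zeta,2\varrho_0)=\emptyset$. For small $t>0$, put $r=16t\sqrt{6/\alpha}$, and assume $2r+t\le\varrho_0/2$.

Let $\varrho\in[\varrho_0,\rho]$. Let $E'\subset E\setminus D(\zeta,\varrho+t)$ be compact, and let $|w-\zeta|=\varrho-t$. We show that $\mathcal P(4,r)$ holds for $E'$ at $w$ once $t$ is small. All constants below are independent of $t,\varrho,w,E'$.

Put $\omega=(w-\zeta)/\varrho$ and $\vartheta=\varphi_0/\pi$. For $1\le l\le4$ and $|\chi|=1$, define on the unit circle

$$
\psi(u)=\frac{\chi\varrho^{1-l}u}{(u-\omega)^l},\qquad
\Xi(u)=2\operatorname{Re}\psi(u)+\frac{C_1t^{\vartheta-l}}{(1-\bar\omega u)^{\vartheta}}.
$$

Since $|u-\omega|=|1-\bar\omega u|\ge t/\varrho$, we have

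$$
|\psi(u)|\le\rho^{1-\vartheta}t^{\vartheta-l}|1-\bar\omega u|^{-\vartheta}.
$$

The last term of $\Xi$ has argument at most $\varphi_0/2$ in modulus. So $\Xi\ne0$ and $|\arg\Xi|\le\varphi_0$ for a large constant $C_1$. As $\vartheta<1$, the mean of $|\Xi|$ over the circle is $O(t^{\vartheta-l})$.

Take $q=\zeta+\varrho u$ and $\varphi=\arg\Xi(u)$ in (6), multiply by $|\Xi(u)|$, and average over $u$. The result lies in $\mathcal S(E')$. The function $\Xi-\psi$ extends holomorphically to the unit disc, so Cauchy's formula gives, for $|s-\zeta|>\varrho$,

$$
\frac1{2\pi}\int_{|u|=1}\frac{\Xi(u)\,|du|}{s-\zeta-\varrho u}
=\frac{\chi}{(s-w)^l}+\frac{(\Xi-\psi)(0)}{s-\zeta}.
$$

Here $(\Xi-\psi)(0)=O(t^{\vartheta-l})$. Thus $\mathcal S(E')$ contains $\sigma\chi(s-w)^{-l}+R$, where $R$ is holomorphic on $D(w,2r)$ and is $O(t^{\vartheta-l})$ there and on $E'_o$.

Cauchy's estimates give $\|R\|_r\le Ct^{\vartheta-l}$. Since $r/t$ is constant, this is at most $\alpha|\sigma|r^{-l}$ for small $t$. This proves $\mathcal P(4,r)$.

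Fix such a $t$. By Lemmas 3 and 4, $E'$ reduces to $E'\setminus D(w,4t)$. Finitely many of these discs cover the annulus $\varrho+t\le|s-\zeta|\le\varrho+2t$. Hence $E\setminus D(\zeta,\varrho+t)$ reduces to $E\setminus D(\zeta,\varrho+2t)$. Start at $\varrho=\varrho_0$ and repeat finitely many times. ∎

### C. Proof of Theorem 2

**Step 1: Separating points.** By Lüroth's theorem, $z=\tilde z\circ\phi$, where the components of $\tilde z$ generate $\mathbb R(s)$. After a real Möbius transformation, $\phi(\infty)=\infty$. Then every pole of $\phi$ is a pole of $z_1$, so $\phi(K)$ is compact in $\mathbb C$. We may replace $(z,K)$ by $(\tilde z,\phi(K))$.

Now $s$ is a rational function of $z(s)$. Hence there is a finite set $\Sigma$ such that $z(s')=z(s)$ and $s\notin\Sigma$ imply $s'=s$.

**Step 2: A tunable node.** Choose $p>0$ close to $\mathbf 1$, so that (2) holds with $p$ in place of $\mathbf 1$. Where $z(s)\notin\mathbb R^n$, the map $(s,p)\mapsto\operatorname{Im}p^Tz(s)$ is a submersion. By Sard's theorem and the finiteness of $\Sigma$, for almost every such $p$ the function $y=p^Tz$ satisfies

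$$
s\in K,\ y(s)\in(-\infty,0]\ \Longrightarrow\ z(s)\notin\mathbb R^n,\ \ s\notin\Sigma,\ \ y'(s)\ne0. \tag{7}
$$

By compactness, (7) persists under small uniform changes of $y$ and $y'$ on $K$.

Let $K_1$ be a compact neighborhood of $K$ without poles of $z$. Choose a ball about $0\in\mathbb R^n$ on which $|c^Tz|\le1/2$ throughout $K_1$. Let $(c_l)$ be dense in the positive part of this ball. Put

$$
y_l=1-\frac1{1+c_l^Tz},\qquad y=p^Tz+\sum_{l\ge1}\varepsilon_ly_l,
$$

with $\varepsilon_l>0$ and $\sum_l\varepsilon_l$ so small that (7) holds for this $y$.

Suppose $x>0$ and $h=\sum_l\theta_ly_l$ with real $|\theta_l|\le\varepsilon_l$. The scalar case of Lemma 2 shows that

$$
(x+y+h)^{-1}\in\mathcal S(E)\quad\text{if }x+y+h\text{ has no zero on }E. \tag{8}
$$

**Step 3: Continuation.** Let $K_+=K\cap\{\operatorname{Im}s\ge0\}$. By symmetry, a $K_+$-stable network is $K$-stable. Let $\mathcal X$ be the set of $x\ge0$ such that $K_+$ reduces to a compact set on which $x+y$ has no zero. This set is relatively open and contains all large $x$. We show that it is closed.

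Let $x_*\in\overline{\mathcal X}$, and let $\zeta_1,\dots,\zeta_d$ be the zeros of $x_*+y$ in $K_+$. We may assume $d\ge1$. By (7) and Step 1, these zeros are simple and non-real, and $z'(\zeta_i)\ne0$. Moreover, the points $0$, $z(\zeta_i)$ and $\overline{z(\zeta_i)}$ are all distinct.

We claim that

$$
h\mapsto\big(h(\zeta_i),h'(\zeta_i)\big)_{i\le d} \tag{9}
$$

maps the real span of the $y_l$ onto $\mathbb C^{2d}$. A real-linear functional annihilating the image annihilates the data of $1-(1+c^Tz)^{-1}$ for an open set of $c$. Expanding in $c$, it annihilates the data of every real polynomial in $z$ without constant term. By Hermite interpolation at the distinct points just listed, those data fill $\mathbb C^{2d}$. This proves the claim.

Fix a finite-dimensional subspace on which (9) is an isomorphism. For $x$ near $x_*$, $q_i$ near $\zeta_i$ and $\varphi_i$ near $0$, it contains a unique $h$ such that $a=x+y+h$ satisfies

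$$
a(q_i)=0,\qquad a'(q_i)=e^{-j\varphi_i}y'(\zeta_i),\qquad i\le d.
$$

This $h$ depends continuously on the parameters and vanishes at their base values.

Choose disjoint closed discs $B_i$ inside $K_1$, centered at $\zeta_i$, that contain no other zero of $x_*+y$. By Rouché's theorem, there are small $\rho,\varphi_0>0$ such that each $B_i$ has radius at least $3\rho$ and the following holds. Whenever

$$
|x-x_*|\le\rho,\qquad|q_i-\zeta_i|\le2\rho,\qquad|\varphi_i|\le\varphi_0,
$$

the function $h$ is admissible in (8), and the only zeros of $a$ in $K_+\cup\bigcup_iB_i$ are the simple zeros $q_i$.

Only now choose $x_1\in\mathcal X$, so close to $x_*$ that $x_1+y$ has a zero $\zeta_i'$ within $\rho/2$ of each $\zeta_i$. Let $E$ be a set witnessing $x_1\in\mathcal X$. No $\zeta_i'$ belongs to $E$.

Fix $i$. Set $x=x_*+\rho$, and set $q_k=\zeta_k'$ and $\varphi_k=0$ for $k\ne i$. Let $q=q_i$ range over $\bar D(\zeta_i',\rho)$ and $\varphi=\varphi_i$ over $[-\varphi_0,\varphi_0]$. The function

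$$
R_{q,\varphi}=\frac1a-\frac{e^{j\varphi}}{y'(\zeta_i)(s-q)}
$$

is holomorphic on $B_i$. It is jointly continuous on $E_o\cup B_i$, because the other zeros of $a$ stay outside $E$ and $a(o)=x>0$. By (8), Lemma 5 applies with center $\zeta_i'$.

Applying it for $i=1,\dots,d$ in turn, we find that $E$ reduces to $E\setminus\bigcup_iD(\zeta_i',\rho)$. This set contains no $\zeta_i$, so $x_*\in\mathcal X$.

**Step 4: Conclusion.** It follows that $0\in\mathcal X$. So $K_+$ reduces to a compact set $E$ on which $y$ has no zero. A sufficiently long truncation $\hat y$ of the series for $y$ also has no zero on $E$.

Consider the star whose center carries $p^Tz$ and whose $l$th leaf carries $\varepsilon_lc_l^Tz$, attached with weight $\varepsilon_l$. It is a floating network with determinant $\hat y\prod_l\varepsilon_l(1+c_l^Tz)$, so it is $E$-stable. By the definition of reduction, a $K$-stable floating network exists. ∎

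## V. The Cost of Weak Heterogeneity

Theorem 1 needs no lower bound on the mismatch between nodes. The mismatch instead limits the size and performance of the networks that it provides.

**Theorem 3.** Let $z_0$ be holomorphic on a disc $U$ in the open right half-plane, with a simple zero in $U$. There are $c,\delta_0>0$, depending only on $z_0$ and $U$, with the following property. If $0<\delta\le\delta_0$ and $|z_i-z_0|\le\delta$ on $U$ for all $i$, then every stable $N$-fold network satisfies

$$
nN\ge e^{c/\delta},\qquad\|T\|_{\mathcal H_\infty}\ge\exp\big(e^{c/\delta}\big).
$$

The first bound is an analogue, for holomorphic perturbations, of the logarithmic estimates in [13].

*Proof.* Use $\xi=z_0(s)$ as a coordinate near the zero, for $|\xi|\le r$. There $A=(fT)^{-1}=\xi I+L+B(\xi)$ is nonsingular, with $B$ holomorphic and $\|B\|\le\delta$.

*Gain.* Let $F=\mathbf 1^TA^{-1}\mathbf 1/(nN)$. Since $L$ is symmetric, $|F|\le1/(12\delta)$ on $|\operatorname{Im}\xi|=13\delta$. Comparison with $(\xi I+L)^{-1}$ gives

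$$
|F(3\delta)|\ge\frac1{3\delta}-\frac1{6\delta}=\frac1{6\delta}.
$$

Let $M$ be the maximum of the subharmonic function $\log|12\delta F|$ on the rectangle $|\operatorname{Re}\xi|\le r/2$, $|\operatorname{Im}\xi|\le13\delta$. Compare it with a multiple of $\operatorname{Re}\cosh(\pi\xi/(52\delta))$. The maximum principle gives

$$
\log2\le\frac{\sqrt2\,M\cosh(3\pi/52)}{\cosh(\pi r/(104\delta))}.
$$

As $f$ is bounded on this rectangle, the gain bound follows.

*Size.* Put $a=r/(2+\log nN)$. It suffices to bound $\delta/a$ below by an absolute constant.

Let $\nu(x)$ count the eigenvalues of $L$ that are at most $x$, and let $x_0$ maximize $\nu(x)e^{-x/a}$. Since $\nu(0)\ge1$, we have $0\le x_0\le a\log nN$. So $\bar D(-x_0,2a)\subset\bar D(0,r)$. Also

$$
\nu(x_0-a)\le e^{-1}\nu(x_0),\qquad\nu(x_0+3a)\le e^3\nu(x_0).
$$

Let $\Lambda$ be the diagonal matrix of the $k$ eigenvalues within $3a$ of $x_0$. At least a fraction $(1-e^{-1})e^{-3}$ of them lie within $a$ of $x_0$.

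Suppose $\delta\le a/2$. On $D(-x_0,2a)$, the block of $A$ belonging to the other eigenvalues has inverse of norm at most $2/a$. The Schur complement is therefore $\xi I+\Lambda+B_0(\xi)$ with $\|B_0\|\le2\delta$, and it is nonsingular. Thus

$$
V(\zeta)=\frac1k\log\Big|\det\Big(\zeta I+\frac{\Lambda-x_0I+B_0(a\zeta-x_0)}a\Big)\Big|
$$

is harmonic and at most $\log6$ on $|\zeta|<2$.

Suppose $\delta/a\to0$ along some sequence of such data. Along a subsequence, the empirical eigenvalue distribution of $(\Lambda-x_0I)/a$ converges to a measure $\mu$ with $\mu([-1,1])>0$. For non-real $\zeta$, $V(\zeta)$ converges to $\int\log|\zeta+t|\,d\mu(t)$. By Harnack's principle, this potential agrees almost everywhere on $|\zeta|<2$ with a harmonic function. Taking its Laplacian gives $\mu((-2,2))=0$, a contradiction. ∎

## VI. Application: Second-Order Nodes

For two node types, aligned points can survive perturbation, so (C2) cannot be dismissed by genericity. For second-order nodes it is exactly the additional condition that is needed.

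**Theorem 4.** Let $f=1$ and

$$
g_i^{-1}(s)=m_is+d_i+\frac{k_i}{s+b_i},\qquad m_i,b_i>0,\quad d_i,k_i\in\mathbb R.
$$

For every $n$, the nodes are stabilizable by interconnection if and only if (C1) and (C2) hold.

*Proof.* By Theorem 1, only the necessity of (C2) remains. Take a stable network and let $A=G^{-1}+L$. Let $\sigma+j\omega\in\Gamma$, with $\omega>0$ by symmetry. We have

$$
\operatorname{Im}z_i(\sigma+j\nu)=\nu\Big(m_i-\frac{k_i}{(\sigma+b_i)^2+\nu^2}\Big).
$$

For every $i$, this vanishes at $\nu=\omega$, is negative for $0<\nu<\omega$, and is positive for $\nu>\omega$.

Follow the eigenvalues of $A(\sigma+j\nu)$, which never vanish. At $\nu=0$ they are positive, by the proof of Theorem 1. They move through the lower half-plane and are real at $\nu=\omega$, where we let $k$ be the number of negative ones. They then move through the upper half-plane, and their arguments tend to $\pi/2$. The total change in $\arg\det A$ is therefore $nN\pi/2-2\pi k$.

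On the other hand, $\det A$ has no zeros or poles in $\operatorname{Re}s\ge\sigma$, and is asymptotic to a positive multiple of $s^{nN}$. So the change is $nN\pi/2$, and $k=0$. Hence $A(\sigma+j\omega)\succ0$, and testing with $\mathbf 1$ gives (C2). ∎

**Example.** For the oscillators (1),

$$
g_i^{-1}(s)=s-(2\mu+1)+\frac{1+2\mu+\omega_i^2}{s+1}.
$$

Off the real axis, this is real only on the circle $|s+1|^2=1+2\mu+\omega_i^2$. If $\omega_1\ne\omega_2$, the two circles are disjoint, so $\Gamma=\emptyset$. The poles of $\bar g$ are non-real, so (C1) holds.

The oscillators are therefore stabilizable by interconnection exactly when $\omega_1\ne\omega_2$. For fixed $\mu$ and $\omega_1$, Theorem 3 shows that at least $\exp(c/|\omega_1-\omega_2|)$ nodes are needed as $\omega_2\to\omega_1$.

## VII. Conclusions

For nodes satisfying Assumption 1 with no aligned points, the coherent dynamics decides whether any undirected network of equally many copies can be stable, and it does so through its real poles alone. Its oscillatory instabilities can always be removed by a suitable interconnection. For nearly identical unstable nodes, this requires a very large network with a very large gain.

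Two questions remain open. The proof gives no upper bound on the number of copies. Also, outside the setting of Theorem 4, we do not decide stabilizability when (C1) holds and (C2) fails.

## Appendix

### A. Proof of Lemma 3

Assume $\mathcal P(k,r)$ with $k\ge4$ even, and put $\tau=(s-w)/r$. We write $O(\alpha)$ for an element of $\mathcal A_r$ whose norm is at most an absolute constant times $\alpha$.

*Multiplying principal parts.* Let $h_1,h_2$ be principal parts of norm one and order at most $k/2$. By $\mathcal P(k,r)$, there are $\Phi_1,\Phi_2\in\mathcal S(E)$ with principal parts $h_1,h_2$ and regular parts $O(\alpha)$. Define successively

$$
X_1=\Phi_1,\qquad X_2=\Phi_1+\Phi_2+\frac{\Phi_1^2}{D_1},\qquad X_3=\Phi_2+\frac{\Phi_2^2}{D_2},
$$

$$
D_i=1-X_i-\Psi_i,
$$

where $\Psi_i\in\mathcal S(E)$ is given by $\mathcal P(k,r)$ for the principal part $-(X_i)_-$.

Inductively, $X_i$ has a pole of order at most $k$, and differs by $O(\alpha)$ from a principal part of norm at most $3$. So $\Psi_i$ exists, and $D_i$ is regular with $D_i=1+O(\alpha)$. For small $\alpha$, $D_i$ has a regular inverse, which is also $1+O(\alpha)$.

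The tridiagonal matrix

$$
M=I_3-\sum_{i=1}^2\Phi_i(e_i+e_{i+1})(e_i+e_{i+1})^T-\operatorname{diag}\{\Psi_1,\Psi_2,\Psi_3\}
$$

has Gaussian elimination pivots $D_1,D_2,D_3$. It is thus nonsingular on $E$ and positive definite at $o$. By Lemma 2, $\mathcal S(E)$ contains

$$
(M^{-1})_{11}=\frac1{D_1}+\frac{\Phi_1^2}{D_1^2D_2}+\frac{\Phi_1^2\Phi_2^2}{D_1^2D_2^2D_3}
=1+h_1^2+h_1^2h_2^2+O(\alpha).
$$

Add the element given by $\mathcal P(k,r)$ for $-h_1^2$. We obtain an element of $\mathcal S(E)$, with a pole of order at most $2k$, of the form

$$
1+h_1^2h_2^2+O(\alpha). \tag{10}
$$

*Doubling the order.* Let $k<l\le2k$ and $|\chi|=1$. Take $h_1=\sqrt\chi\,\tau^{k/2-\lceil l/2\rceil}$. If $l$ is even, then $\chi\tau^{-l}=h_1^2h_2^2$ with $h_2=\tau^{-k/2}$. If $l$ is odd, then $\chi\tau^{-l}$ is the sum of $h_1^2h_2^2$ over the two choices

$$
h_2=\tau^{-k/2}\,\frac{1+\tau}2,\qquad h_2=j\tau^{-k/2}\,\frac{1-\tau}2.
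$$

Use (10) for these monomials and $\mathcal P(k,r)$ for those of lower order. If $\alpha$ is a small enough absolute constant, then for every principal part $h$ of order at most $2k$ we get $F\in\mathcal S(E)$, with a pole of order at most $2k$, such that

$$
\|F_--h\|_r\le\tfrac12\|h\|_r,\qquad\|F_+\|_r\le3\|h\|_r.
$$

Repeat with the residual $h-F_-$ and sum the resulting series. It converges uniformly on $E_o$, because the principal parts lie in a finite-dimensional space and $w\notin E$. The sum is an element $F\in\mathcal S(E)$ with $F_-=h$ and $\|F_+\|_r\le6\|h\|_r$.

*Restoring the constant.* Put $r'=r(\alpha/6)^{1/k}$. A monomial $h$ of order greater than $k$ satisfies $6\|h\|_r\le\alpha\|h\|_{r'}$. Monomials of order at most $k$ are covered by $\mathcal P(k,r')$. Hence $\mathcal P(2k,r')$ holds.

Apply this for $k=4,8,16,\dots$. The radii decrease to $r(\alpha/6)^{1/4+1/8+\cdots}=r\sqrt{\alpha/6}$. ∎

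### B. Proof of Lemma 4

Let $A=H+\operatorname{diag}\{c_v^Tz\}$ be floating and nonsingular on $E\setminus D(w,r/4)$. This property survives small perturbations within the class of floating networks.

*General position.* Perturb the $c_v$ so that $Q=\det A$ is not identically zero. The complex symmetric $H$ for which $A(s)$ has a kernel of dimension at least two at some $s$ lie in a variety of codimension at least $3-1=2$. The real symmetric matrices with negative off-diagonal entries and least eigenvalue zero form a hypersurface, and its closure contains our $H$. So we may assume that $H$ lies on this hypersurface and that $\operatorname{adj}A(s)$ never vanishes.

For a generic vector $b>0$, the function $P=b^T(\operatorname{adj}A)b$ is not identically zero and has no common zero with $Q$ in $\bar D(w,r)$. For any scalar $F$,

$$
\det(A-Fbb^T)=Q-PF. \tag{11}
$$

Choose $r_1\in(r/4,r/2)$ such that $P$ and $Q$ do not vanish on $|s-w|=r_1$, and put $\tau=(s-w)/r_1$. Let $\mathcal W$ be the algebra of absolutely convergent Fourier series on $|\tau|=1$, and $\mathcal W_+$ its subalgebra with no negative powers. We regard both as real Banach spaces, and split $F=F_-+F_+$ as before.

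*Available compensators.* For $l\ge1$ and $\chi\in\{\pm1,\pm j\}$, the hypothesis gives

$$
S_{l,\chi}=\chi\tau^{-l}+R_{l,\chi}\in\mathcal S(E),\qquad R_{l,\chi}\text{ regular},\quad\|R_{l,\chi}\|_{r_1}\le2^{-l}.
$$

For $h=\sum_{l\ge1}h_l\tau^{-l}\in\mathcal W$, define the regular functions

$$
R_*=\sum_{l,\chi}R_{l,\chi},\qquad\Theta h=\sum_l\big((\operatorname{Re}h_l)R_{l,1}+(\operatorname{Im}h_l)R_{l,j}\big).
$$

They satisfy $\|R_*\|_{r_1}\le4$ and $\|\Theta h\|_{r_1}\le\|h\|_{\mathcal W}$. If $\|h\|_{\mathcal W}\le\eta$ and the series for $h$ converges for all $\tau\ne0$, then

$$
\Psi=\eta R_*+h+\Theta h\in\mathcal S(E). \tag{12}
$$

Indeed, $\Psi$ is the sum over $l$ of the nonnegative combinations

$$
\eta\sum_\chi S_{l,\chi}+(\operatorname{Re}h_l)S_{l,1}+(\operatorname{Im}h_l)S_{l,j},
$$

and this sum converges uniformly on $E_o$. Moreover, $|\Psi|\le6\eta$ on $E_o\setminus D(w,r_1)$.

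*Zero-free determinants.* Let $\nu$ be the number of zeros of $Q$ in $|\tau|<1$, counted with multiplicity. At the zeros of $P$ in $0<|\tau|<1$, interpolate local logarithms of $Q\tau^{-\nu}$ by a polynomial $u$, to the multiplicity of each zero. Then $(Q-\tau^\nu e^u)/P$ is holomorphic on the punctured disc. Define a smooth map $\mathcal F:\mathcal W\to\mathcal W$ by

$$
\mathcal F(g)=\frac{Q-\tau^\nu e^{u+Pg}}P.
$$

If $g$ has finitely many negative powers, then $\mathcal F(g)$ extends holomorphically to the punctured disc, and

$$
Q-P\mathcal F(g)=\tau^\nu e^{u+Pg}\ne0\qquad(0<|\tau|\le1). \tag{13}
$$

The function $Q\tau^{-\nu}$ has winding number zero on the circle, so it has a logarithm in $\mathcal W$. At $g_0=(\log(Q\tau^{-\nu})-u)/P$ we have $\mathcal F(g_0)=0$, and the derivative of $\mathcal F$ is multiplication by $-Q$. Thus $\mathcal F$ is a local diffeomorphism at $g_0$.

*Matching the two families.* We seek $g$ with $\mathcal F(g)=\Psi-\Psi(o)$ for some $\Psi$ as in (12). Put $\tilde R=R_*-R_*(o)$, and define the bounded real-linear map $\mathcal L:\mathcal W\to\mathcal W_+$ by

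$$
\mathcal LF=F_+-\Theta F_-+(\Theta F_-)(o).
$$

It is the identity on $\mathcal W_+$. The derivative of $\mathcal L\circ\mathcal F$ at $g_0$ is therefore surjective. It maps $\mathcal W_+$ bijectively onto $Q\mathcal W_+$, which is closed and of finite codimension in $\mathcal W_+$.

Laurent polynomials are dense in $\mathcal W$. So some finite-dimensional space $\mathcal V_0$ of Laurent polynomials is mapped isomorphically onto $\mathcal W_+/Q\mathcal W_+$. The derivative then restricts to an isomorphism from $\mathcal V=\mathcal W_+\oplus\mathcal V_0$ onto $\mathcal W_+$.

For small $\eta>0$, let $g_\eta$ be the solution near $g_0$ of $\mathcal F(g_\eta)=\eta\tilde R$. The restricted derivative is still an isomorphism at $g_\eta$. By the implicit function theorem, for each $g'$ near $g_\eta$ there is $v\in\mathcal V$ with

$$
\mathcal L\mathcal F(g'+v)=\eta\tilde R,
$$

and $v\to0$ as $g'\to g_\eta$.

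Take $g'$ to be a Laurent polynomial, so that $g=g'+v$ has finitely many negative powers. The series $h=\mathcal F(g)_-$ converges for all $\tau\ne0$. Since $\mathcal F(g_\eta)_-=0$, we have $\|h\|_{\mathcal W}\le\eta$ if $g'$ is close enough to $g_\eta$. For this $h$, the last display says that the function $\Psi$ in (12) satisfies $\Psi-\Psi(o)=\mathcal F(g)$ on the punctured disc.

*The new network.* By (11) and (13), the matrix $A-(\Psi-\Psi(o))bb^T$ is nonsingular on $E\cap\bar D(w,r_1)$. On the rest of $E$, $|Q|$ is bounded below and $|\Psi-\Psi(o)|\le12\eta$. So for small $\eta$ the matrix is nonsingular on all of $E$.

This remains true when $\Psi$ is replaced by a sufficiently close approximant $\hat\Psi=\beta^T\hat A^{-1}\beta$, with $\hat A$ grounded and $E$-stable and $\beta\ge0$. Consider

$$
\begin{bmatrix}A+\hat\Psi(o)bb^T&-b\beta^T\\-\beta b^T&\hat A\end{bmatrix}.
$$

For small $\eta$ its off-diagonal entries are nonpositive, because those of $H$ are negative. Its Schur complement is $A-(\hat\Psi-\hat\Psi(o))bb^T$, which is nonsingular on $E$ and equals $H$ at $o$. It is therefore an $E$-stable floating network. ∎
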